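\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\hgt}{ht}
\numberwithin{equation}{section}
\title[Small eigenvalues of random circulant matrices]{Exact large deviations
for the number of small eigenvalues of random circulant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
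\begin{abstract}
We find the exact exponential rate of the probability that at least a given
proportion of the eigenvalues of a normalized $n\times n$ random circulant or
symmetric circulant matrix lies within $\eps$ of zero, as $n\to\infty$ and then
$\eps\to0$. The common law of the independent entries is arbitrary. The rate is
computed along every sequence of dimensions on which divisibility by each fixed
integer stabilizes, and it depends on the sequence only through the limiting
set of divisors. In particular, the spectral measure satisfies no large
deviation principle with speed $n$ if the law has at least two atoms.

For the empirical measure of all cosine sums of random signs, the rate in turn
determines the set of divisors. A large deviation principle with speed $n$ can
then hold only along sets of density zero, and continuum many rate functions
occur.
\end{abstract}
\maketitle

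\section{Results}
Bercu and Bryc \cite[Proposition 1.3]{BB} proved a large deviation principle
(LDP) for the empirical measure of the sums
\begin{equation}\label{S}
S_{n,k}=\sqrt{\frac2n}\sum_{j=1}^nX_j\cos\frac{2\pi jk}{n},
\qquad 1\le k\le r_n,
\end{equation}
of independent standardized variables with uniformly bounded exponential
moments. It has the same rate function as in the Gaussian case, and requires
$r_n^4/n\to0$ and $(\log n)/r_n\to0$. They left open the case
$r_n=\lfloor (n-1)/2\rfloor$, in which the sums form the spectrum of a
symmetric circulant matrix. We ask how unlikely it is that this spectrum has a
macroscopic atom at zero, and what the answer reveals about the integer $n$.

Write $\ZZ_n=\ZZ/n\ZZ$ and $e(t)=e^{2\pi it}$. The eigenvalues of the circulant
matrix $n^{-1/2}[x_{j-i}]$ are
$$\hat x(k)=n^{-1/2}\sum_{j\in\ZZ_n}x_je(jk/n),\qquad k\in\ZZ_n.$$
Fix a probability law $\rho$ on $\RR$. We consider two models for the first
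row $\xi$, each with its own speed $s_n$.
\begin{itemize}
\item[(C)] The $\xi_j$, $j\in\ZZ_n$, are independent with law $\rho$, and
$s_n=n$.
\item[(S)] $\xi_{-j}=\xi_j$, the $\xi_j$ with $0\le j\le n/2$ are independent,
and $s_n=n/2$. For $0<j<n/2$ the law of $\xi_j$ is $\rho$, while $\xi_0$ and
(for even $n$) $\xi_{n/2}$ have any fixed law.
\end{itemize}
For i.i.d.\ $X_j$, model (S) with $\xi_j=(X_j+X_{-j})/\sqrt2$, indices taken
modulo $n$, gives $\hat\xi(k)=S_{n,k}$. Our object is
$$N_n(\eps)=\#\{k\in\ZZ_n:|\hat\xi(k)|\le\eps\}.$$

We say that an infinite set $\cN$ of positive integers \emph{has divisor set}
$\cD$ if each $m\in\cD$ divides all but finitely many $n\in\cN$, and each
$m\notin\cD$ divides only finitely many. Then $\cD$ is closed under divisors
and least common multiples. By a diagonal argument, every infinite set has an
infinite subset with a divisor set. For $E\subset\ZZ_m$ and $0<a\le1$ put
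\begin{gather*}
q(m,E)=\sup_{z\in\CC^E}\rho^{\otimes m}\{x\in\RR^m:\hat x|_E=z\},\\
J_m(a)=\min_{|E|\ge am}\Bigl(-\frac1m\log q(m,E)\Bigr),\qquad
J_\cD(a)=\sup_{0<b<a}\ \inf_{m\in\cD}J_m(b).
\end{gather*}

\begin{theorem}[Exact rate]\label{T1}
Let $\rho$ be any law on $\RR$, and let $\cN$ have divisor set $\cD$. In both
models, for every $0<a\le1$,
$$
\lim_{\eps\downarrow0}\ \limsup_{n\in\cN}\frac1{s_n}
\log\Pr\bigl(N_n(\eps)\ge(a-\eps)n\bigr)=-J_\cD(a),
$$
and the same is true with $\liminf$ in place of $\limsup$.
\end{theorem}

Along the primes $\cD=\{1\}$, and for every $a$ the rate is $-\log p_*$, where
$p_*=\max_x\rho\{x\}$. Thus it costs as much to make one percent of the
eigenvalues small as to make all entries equal. For random signs in model (C),
the probability that a quarter of the eigenvalues are small has exponential
order $2^{-n}$, $2^{-n/2}$ and $(3/8)^{n/3}$ for $n=p$, $2p$ and $3p$
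respectively, with $p$ prime.

The closest rigorous results that we know concern the least singular value.
Meckes \cite{Me} estimated the probability that a circulant sign matrix is
singular and asked how it depends on the factorization of $n$. Miller \cite{Mi}
found its asymptotics for Bernoulli entries. For the limit law of the least
singular value see \cite{Ma}, and for large corank of matrices with independent
entries see \cite{HKSS}. For sparse matrices, Beker \cite{Be} showed that the
orders of the elements of the underlying group already affect the limiting
spectrum. In physics, spin models built on the Fourier transform have special
ground states for special $n$ \cite{MPR}, and Parisi \cite{Pa} discussed the
possibility that their thermodynamic limits depend on the sequence of sizes.

Exact zeros of $\hat x$ are governed by Galois conjugation, which says little
about values of a fixed size $\eps$. The following deterministic statement
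takes its place. Call $E\subset\ZZ_n$ \emph{periodic with period $m$} if
$m\mid n$ and $E$ is a union of residue classes modulo $m$.

\begin{proposition}\label{P}
Let $\cA\subset\RR$ be finite and $\eta>0$. There are $\eps>0$ and $M$ such
that for all large $n$ and every $y\in\CC^n$ there is a list of at most
$e^{\eta n}$ pairs $(E,z)$, with $E\subset\ZZ_n$ periodic with period at most
$M$ and $z\in\CC^E$, that has the following property. For each $x\in\cA^n$,
some pair on the list satisfies
$$\hat x|_E=z,\qquad \#\{k\notin E:|\hat x(k)-y_k|\le\eps\}\le\eta n.$$
\end{proposition}

For a large prime $n$ it follows that at most $e^{\eta n}$ vectors in $\cA^n$
have more than $\eta n$ Fourier coefficients of modulus at most $\eps$. This
may be compared with the theorem of Borichev, Sodin and Weiss \cite{BSW} that a
finitely valued stationary process with a spectral gap is periodic. Here the
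small coefficients may occupy an arbitrary set of frequencies.

The next result evaluates the rate and shows that it detects divisors.

\begin{theorem}\label{T2}
Suppose $\rho$ is symmetric, non-degenerate, and supported by a finite subset
of $\ZZ$. Let $\varphi(t)=\int e(tx)\,\rho(dx)$, and let $\ell\ge2$ be an
integer such that $\varphi^\ell\ge0$. For every divisor set $\cD$,
$$J_\cD(1/\ell)\ge-\frac1\ell\log\rho^{*\ell}\{0\},$$
with equality if and only if $\ell\in\cD$.
\end{theorem}

These three statements are proved in Section \ref{Proofs}, after two
applications.

\subsection{Application to spectral measures and periodograms}
For $r_n\le n$ let
\begin{equation}\label{mu}
\mu_n=\frac1{r_n}\sum_{k=1}^{r_n}\delta_{\hat\xi(k)}.
\end{equation}
All LDPs for measures refer to the topology of weak convergence.

\begin{corollary}\label{C1}
Suppose $\rho$ has at least two atoms and $r_n/n\to c>0$. In both models,
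$\mu_n$ satisfies no LDP with speed $r_n$. There is $\sigma>0$ such that this
remains true when independent centered normal variables of variance at most
$\sigma^2$ are added to the independent entries of $\xi$.
\end{corollary}

So the LDP also fails for some laws with real analytic densities. The proof
involves only the moduli $|\hat\xi(k)|$, so it applies equally to the empirical
measure of the periodogram ordinates $|\hat\xi(k)|^2$.

\begin{proof}
We have $q:=q(2,\{1\})\ge\sum_x\rho\{x\}^2>p_*^2$. Fix $w\in(p_*,\sqrt q)$. By
Theorem \ref{T1} there is $\eps>0$ such that
$\Pr(N_n(\eps)\ge r_n/8)\le w^{s_n}$ for all large primes $n$. Let $\gamma$ be
the added normal vector, possibly $0$, and form $\mu_n$ from $\xi+\gamma$. By
Parseval's identity and the Chernoff bound, for small $\sigma$ and large $n$
the probability that $|\hat\gamma(k)|>\eps/8$ for more than $r_n/8$ values of
$k$ is at most $w^{s_n}$.

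The closed set $F=\{\nu:\nu(|z|\le\eps/4)\ge1/3\}$ is contained in the open set
$G=\{\nu:\nu(|z|<\eps/2)>1/4\}$. For large primes,
$\Pr(\mu_n\in G)\le2w^{s_n}$. For large even $n$, Lemma \ref{Lblock}(ii) below,
applied with $m=2$ and $\eps/8$, gives $\Pr(\mu_n\in F)\ge\frac14q^{s_n/2}$. An
LDP would imply
$\limsup r_n^{-1}\log\Pr(\mu_n\in F)\le\liminf r_n^{-1}\log\Pr(\mu_n\in G)$,
which is false.
\end{proof}

\subsection{Application to cosine sums}
\begin{corollary}\label{C2}
Let the $X_j$ be i.i.d., symmetric, non-degenerate, bounded and integer valued.
Let $\mu_n$ be the empirical measure of \eqref{S} with
$r_n=\lfloor(n-1)/2\rfloor$. Suppose $\mu_n$ satisfies an LDP with speed $r_n$
and rate function $I$ along an infinite set $\cN$. Then $\cN$ has a divisor set
$\cD$, and an integer $\ell\ge2$ belongs to $\cD$ if and only if
$$\min\{I(\nu):\nu\{0\}\ge1/\ell\}
=-\frac1\ell\log\Pr(X_1+\dots+X_{2\ell}=0).$$
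Every such $\cN$ has density zero, and continuum many different functions $I$
occur.
\end{corollary}

We do not determine $I$ itself, and we do not know whether an LDP holds along
every $\cN$ that has a divisor set.

\begin{proof}
The second moments of the $\mu_n$ are bounded by a constant. Hence the $\mu_n$
lie in a fixed compact set, and $I$ has compact level sets. The closed sets
$F_\eps=\{\nu:\nu[-\eps,\eps]\ge a-\eps\}$ decrease to
$\{\nu:\nu\{0\}\ge a\}$, and $F_\eps$ lies in the interior of $F_{2\eps}$. Also
$N_n(\eps)/n=\mu_n[-\eps,\eps]+O(1/n)$. So if an infinite subset of $\cN$ has
divisor set $\cD$, Theorem \ref{T1} gives
$$\min\{I(\nu):\nu\{0\}\ge a\}=J_\cD(a).$$
Rescaling $\rho$ does not change $J_\cD$, and the characteristic function of
$X_1+X_2$ is non-negative. By Theorem \ref{T2}, $\cD$ is the set in the
statement. It is therefore the same for all such subsets, and so it is the
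divisor set of $\cN$.

For each $K$, the large members of $\cN$ all have the same prime divisors up to
$K$. Their upper density is thus at most $\prod_{p\le K}(1-1/p)$, which tends
to $0$. Finally, each non-empty $\cD$ that is closed under divisors and least
common multiples is the divisor set of the sequence
$p_i\lcm(\cD\cap[1,i])$, where $p_i$ is the $i$-th prime. By compactness an LDP
holds along a subsequence \cite[Lemma 4.1.23]{DZ}, and its rate function
determines $\cD$.
\end{proof}

\section{Proofs}\label{Proofs}
\subsection{Proof of Theorem \ref{T1}}
We deduce the theorem from Proposition \ref{P} and two lemmas. For $m\mid n$
and $E\subset\ZZ_m$, let $\widetilde E=\{k\in\ZZ_n:k\bmod m\in E\}$.

\begin{lemma}\label{Lblock}
Fix $m$ and $E\subset\ZZ_m$ with $q=q(m,E)>0$, and let $m\mid n$.
\begin{itemize}
\item[(i)] $q(n,\widetilde E)=q^{n/m}$. In both models
$\sup_z\Pr(\hat\xi|_{\widetilde E}=z)\le q^{s_n/m-1}$.
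\item[(ii)] Fix $\eps>0$. With probability at least $\frac12q^{s_n/m}$, we have
$|\hat\xi(k)|\le\eps$ for all but $O(\sqrt n)$ elements $k$ of $\widetilde E$.
\end{itemize}
\end{lemma}
\begin{proof}
Split $x\in\RR^n$ into the blocks $x^{[j]}=(x_{j+tn/m})_{t\in\ZZ_m}$, where
$-n/2m<j\le n/2m$. For $k\equiv l\pmod m$,
\begin{equation}\label{block}
\hat x(k)=\sqrt{m/n}\,\sum_je(jk/n)\,\widehat{x^{[j]}}(l).
\end{equation}
For fixed $l$ this is a unitary transformation of
$(\widehat{x^{[j]}}(l))_j$. So prescribing $\hat x$ on $\widetilde E$ is the
same as prescribing the transform of every block on $E$. Call all blocks free
in model (C), and those with $0<j<n/2m$ free in model (S). The free blocks are
independent with law $\rho^{\otimes m}$, and their number lies between
$s_n/m-1$ and $s_n/m$. This proves (i).

For (ii), let $z$ attain $q$, and require each free block to have transform $z$
on $E$. In model (S) the blocks with $j<0$ then have transform $\bar z$ on $E$.
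The at most $2m$ remaining entries are independent of the free blocks, and are
bounded by a constant with probability at least $1/2$. Summing the geometric
series in \eqref{block} gives $|\hat\xi(k)|\le C\sqrt n/\min(k,n-k)$ for
$k\in\widetilde E$, $0<k<n$.
\end{proof}

Let $\cI=\ZZ_n$ in model (C), and $\cI=\{j:0<j<n/2\}$ in model (S). The next
lemma reduces the problem to a finite alphabet. It uses an elementary small
ball estimate of the kind studied in \cite{RV}.

\begin{lemma}\label{Ldiff}
Given $a,\eta,L>0$, there are $\eps>0$ and a finite set $\cA$ of atoms of
$\rho$ such that for large $n$
$$\Pr\bigl(N_n(\eps)\ge an,\ \#\{j\in\cI:\xi_j\notin\cA\}>2\eta n\bigr)
\le e^{-Ln}.$$
\end{lemma}
\begin{proof}
If the atoms outside $\cA$ have total mass $\delta$, the probability that at
least $\eta n$ of the $\xi_j$, $j\in\cI$, are such atoms is at most
$2^n\delta^{\eta n}$. Choose $\cA$ so that this is at most $e^{-(L+1)n}$.

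It remains to treat the case where the set $T$ of $j\in\cI$ for which $\xi_j$
is not an atom has $|T|\ge\eta n$. Condition on $T$ and on the other
independent entries. Then the $\xi_j$, $j\in T$, are i.i.d.\ with an atomless
law $\rho_c$. Fix $B\subset\ZZ_n$ with $|B|\ge an$. We have
$\operatorname{Re}\hat\xi|_B=\beta H\xi_T+y$, where $\beta\in\{1,2\}$, $y$ is
fixed, and $H_{kj}=n^{-1/2}\cos(2\pi jk/n)$. Clearly $\|H\|\le1$. By the
Cauchy--Schwarz inequality and orthogonality,
$|\sum_{k\in B,j\in T}e(2jk/n)|\le\sqrt2\,n^{3/2}$. Hence for large $n$
$$\|H\|_{HS}^2\ge a\eta n/2-\sqrt n\ge2cn,\qquad c=a\eta/5.$$
If $\Pi$ is an orthogonal projection of rank less than $cn$, then
$\|(1-\Pi)H\|_{HS}^2\ge cn$. So we can select $\lceil cn\rceil$ columns in
turn, each at distance at least $\sqrt c$ from the span of the earlier ones. In
their Gram--Schmidt basis these columns form a triangular matrix with diagonal
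entries at least $\sqrt c$. Integrating the selected variables in the same
order gives
$$\EE\exp\bigl(-\eps^{-2}|\beta H\xi_T+y|^2\bigr)\le\omega(\eps)^{cn},\qquad
\omega(\eps)=\sup_u\int e^{-c(t-u)^2/\eps^2}\rho_c(dt).$$
By Markov's inequality and a union bound over $B$, the conditional probability
that $N_n(\eps)\ge an$ is at most $(2e)^n\omega(\eps)^{cn}$. Since $\rho_c$ has
no atoms, $\omega(\eps)\to0$ as $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By Lemma \ref{Lblock}(ii), for $\eps<a$ the lower limit is at least
$-J_m(a-\eps/2)$ for every $m\in\cD$. It is therefore at least $-J_\cD(a)$.

If $\rho$ has no atoms, the upper bound follows from Lemma \ref{Ldiff} with
$\eta=1/5$ and arbitrary $L$. Otherwise $q(m,E)\ge p_*^m$, so
$J_\cD\le-\log p_*$. Fix $\eta<a/4$. Apply Lemma \ref{Ldiff} with $a/2$, $\eta$
and $L=1-\log p_*$, and then Proposition \ref{P} to $\cA\cup\{0\}$ and $\eta$.
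Let $\eps\le\eta$ be small enough for both.

Fix $T\subset\cI$ with $|T|\le2\eta n$. Write $\xi=\xi'+\xi''$, where $\xi'$
retains the entries indexed by $\cI\setminus T$, together with their mirror
images in model (S), and is zero elsewhere. Condition on $\xi''$, which is
independent of $\xi'$, and take the list for $y=-\widehat{\xi''}$. If
$\{j\in\cI:\xi_j\notin\cA\}=T$ and $N_n(\eps)\ge(a-\eps)n$, then
$\widehat{\xi'}|_{\widetilde E}=z$ for a listed pair with
$|\widetilde E|\ge(a-2\eta)n$. For large $n\in\cN$ its period $m\le M$ lies in
$\cD$. The entries indexed by $T$ all equal the heaviest atom with probability
$p_*^{|T|}$. So Lemma \ref{Lblock}(i), with $\xi_0=\xi_{n/2}=0$ in model (S),
gives
$$\Pr(\widehat{\xi'}|_{\widetilde E}=z)
\le p_*^{-|T|}q(m,E)^{s_n/m-1}\le p_*^{-2\eta n-M}e^{-s_nJ_m(a-2\eta)}.$$
Summing over the list and over $T$, we obtain
$$\Pr\bigl(N_n(\eps)\ge(a-\eps)n\bigr)\le e^{-Ln}
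+\Bigl(\frac{e}{2\eta}\Bigr)^{2\eta n}e^{\eta n}p_*^{-2\eta n-M}
e^{-s_n\inf_{m\in\cD}J_m(a-2\eta)}.$$
Let $n\to\infty$, then $\eps\to0$, and then $\eta\to0$.
\end{proof}

\subsection{Proof of Proposition \ref{P}}
We count lattice points in an ellipsoid that is thin in the directions of the
prescribed frequencies. A reverse Minkowski inequality shows that there are few
such points modulo a sublattice of small determinant. This sublattice is
invariant under cyclic shifts, and its small determinant forces approximate
periodicity.

The determinant of a lattice is taken in its span, with $\det\{0\}=1$. For a
primitive sublattice $L'$ of $L$, the quotient $L/L'$ is identified with the
projection of $L$ orthogonal to $L'$. A lattice is \emph{stable} if its
determinant is $1$ and all its sublattices have determinant at least $1$. Let
$V(L)$ be the Voronoi cell, $\gamma_s$ the centered normal law with covariance
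$s^2\mathrm{Id}$ on the span of $L$, and $F_s(L)=\gamma_s(V(L))$.

\begin{lemma}[Regev and Stephens-Davidowitz {\cite[Sections 2--4]{RS}}]
\label{LRS} Let $s>0$.
\begin{itemize}
\item[(a)] The stable lattices form a compact subset of the space of lattices
of determinant one in $\RR^d$. Each boundary point $L$ has a primitive
sublattice $L'\ne\{0\},L$ such that $L'$ and $L/L'$ are stable.
\item[(b)] Every lattice has a filtration whose successive quotients are
dilates of stable lattices, by increasing factors.
\item[(c)] $F_s$ is continuous, and $F_s(L)\ge F_s(L')F_s(L/L')$ for primitive
$L'\subset L$.
\item[(d)] The functions $A\mapsto F_s(AL)$ and $A\mapsto\gamma_s(AV(L))$ on
$SL_d(\RR)$ have the same differential at the identity. If it vanishes, the
second function attains its maximum there.
\end{itemize}
\end{lemma}
Part (b) is the canonical filtration of Stuhler and Grayson \cite{Gr}, and the
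last assertion of (d) is due to Bobkov \cite{Bo}.

\begin{lemma}[Pisier {\cite[Chapter 7]{Pi}}]\label{LPi}
There is an absolute constant $C_0$ with the following property. For every
symmetric convex body $K\subset\RR^d$ there is a centered ellipsoid $D$ such
that, for all $t\ge1$, $K$ is covered by at most $e^{C_0d/t}$ translates of
$tD$, and $D$ by at most $e^{C_0d/t}$ translates of $tK$.
\end{lemma}

The main theorem of \cite{RS} gives the next lemma with $\theta$ of order
$1/\log N$. We need $\theta$ independent of $N$, and obtain it by inserting
Lemma \ref{LPi} into the argument of \cite{RS}.

\begin{lemma}\label{Lcount}
For every $\eta>0$ there is $\theta>0$ such that the following holds for all
$N$. If a lattice has rank at most $N$ and all its sublattices have determinant
at least $1$, then it has at most $e^{\eta N}$ points of norm at most
$\theta\sqrt N$.
\end{lemma}
\begin{proof}
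Let $K\subset\RR^d$ be a symmetric convex body of volume one. Its ellipsoid $D$
has volume at least $e^{-C_0d}$. So for some $A\in SL_d(\RR)$, $AD$ is a ball
of radius at least $c\sqrt d$, where $c>0$ is absolute. For $s=c/t^2$, Markov's
inequality gives $\gamma_s(t^{-1}AD)\ge1-t^{-2}$. By Anderson's inequality no
translate of $AK$ has larger measure than $AK$. Hence
$$\gamma_s(AK)\ge(1-t^{-2})e^{-C_0d/t}\ge e^{-\eta d/2}$$
for a sufficiently large $t$ that depends only on $\eta$. Fix this $t$.

We show by induction that $F_s(L)\ge e^{-\eta d/2}$ for stable $L$ of rank $d$.
The case $d=1$ is contained in the last display. For $d>1$ take a minimizer
among stable lattices. If it is an interior point, use (d) and the display with
$K=V(L)$. If it is a boundary point, use (a), (c) and the induction hypothesis.
By (b) and (c) the bound extends to the lattices in the statement, because
their dilation factors are at least $1$. The symmetry of $V(L)$ now gives
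$$1=\sum_{v\in L}\gamma_s(v+V(L))
\ge e^{-\eta N/2}\sum_{v\in L}e^{-|v|^2/2s^2}.$$
Take $\theta=s\sqrt\eta$.
\end{proof}

For $\bx=(x^{(1)},\dots,x^{(d)})\in(\RR^n)^d$, let $\hat\bx(k)\in\CC^d$ be the
vector of transforms. Suppose that a sublattice $W\subset(\ZZ^n)^d$ is
invariant under the simultaneous cyclic shift. The orthogonal projection $\Pi$
onto its span is then a $d\times d$ array of rational circulant matrices
$\Pi_{il}$. Thus $\widehat{\Pi\bx}(k)=\Pi(k)\hat\bx(k)$, where $\Pi(k)$ is an
orthogonal projection of $\CC^d$. Write $[R]=\{-R,\dots,R\}$.

\begin{lemma}\label{LW}
Given $\alpha\in\RR^d$, $R$ and $\eta>0$, there is $C$ with the following
property. For all $n$, $B\subset\ZZ_n$ and $\eps>0$ there is a primitive shift
invariant $W\subset(\ZZ^n)^d$ such that
\begin{equation}\label{W}
2\log\det W+\sum_{k\in B}\log\bigl(1+\eps^{-2}|\Pi(k)\alpha|^2\bigr)\le Cn,
\end{equation}
and such that, for each $y$, the vectors $\bx\in([R]^n)^d$ with
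$|\alpha\cdot\hat\bx(k)-y_k|\le\eps$ on $B$ lie in at most $e^{\eta n}$ cosets
of $W$.
\end{lemma}
\begin{proof}
Take $\theta$ from Lemma \ref{Lcount} for $\eta/d$, and $T\ge1$ with
$4R^2d+4\le T^2\theta^2d$. Give $(\RR^n)^d$ the shift invariant Euclidean norm
$$\|\bv\|_*^2=T^{-2}\Bigl(|\bv|^2
+\eps^{-2}\sum_{k\in B\cup(-B)}|\alpha\cdot\hat\bv(k)|^2\Bigr),$$
and write $\det_*$ for determinants in this norm. Only finitely many
sublattices of $(\ZZ^n)^d$ have $\det_*\le1$, so $\det_*$ attains its minimum.
The standard inequality
$\det_*(L\cap L')\det_*(L+L')\le\det_*L\,\det_*L'$ shows that the sum of two
minimizers is a minimizer. The largest minimizer $W$ is therefore shift
invariant, and it is clearly primitive. Computing in Fourier coordinates,
$$1\ge(\det\nolimits_*W)^2=T^{-2\operatorname{rank}W}(\det W)^2
\prod_{k\in B\cup(-B)}\bigl(1+\eps^{-2}|\Pi(k)\alpha|^2\bigr).$$
This gives \eqref{W} with $C=2d\log T$. By minimality, every sublattice of
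$(\ZZ^n)^d/W$ has $\det_*\ge1$. The difference $\bv$ of two of the vectors to
be counted is real, so $|\alpha\cdot\hat\bv|\le2\eps$ on $B\cup(-B)$ and
$\|\bv\|_*\le\theta\sqrt{dn}$. Apply Lemma \ref{Lcount} to the quotient, with
$N=dn$.
\end{proof}

We next examine the case $d=1$. Call $S\subset\ZZ_n$ \emph{rational} if it is
invariant under multiplication by units. Define $P_S$ by
$\widehat{P_Sx}=1_S\hat x$. For rational $S$ this is convolution with the
rational kernel $\kappa_S(j)=n^{-1}\sum_{k\in S}e(jk/n)$, which depends only on
the additive order $\ord j$. If $S$ has period $m$, then $\kappa_S$ is
supported by the subgroup of order $m$. The primitive shift invariant
sublattices of $\ZZ^n$ are the lattices $L_S=\ZZ^n\cap P_S\RR^n$ with $S$
rational. Since $\ZZ^n$ is unimodular, $\det L_S=\det L_{S^c}$, and
$$\Delta(S):=2\log\det L_S=\log[\ZZ^n:L_S\oplus L_{S^c}]
=\log[P_S\ZZ^n:L_S].$$

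In the next two lemmas $u=p^i$ runs over the prime powers that divide $n$, and
$\Lambda(u)=\log p$. If $p^v$ is the largest power of $p$ dividing $n$, put
$$h_u=n/p^{v-i+1},\qquad \partial_ug=\frac1n\sum_k|g(k+h_u)-g(k)|.$$
A divisor $m$ of $n$ divides $h_u$ exactly when $u\nmid m$.

\begin{lemma}\label{LDelta}
Let $S$ be rational and $K\ge2$. Let $g_K$ be the average of $1_S$ over residue
classes modulo $m_K=\gcd(n,\lcm(1,\dots,K))$. Then
$$\Delta(S)=\frac n2\sum_u\Lambda(u)\,\partial_u1_S,\qquad
\sum_k|1_S(k)-g_K(k)|^2\le\frac{\Delta(S)}{\log K}.$$
\end{lemma}
\begin{proof}
Identify $\ZZ^n$ with $\ZZ[z]/(z^n-1)$, and let
$f_S=\prod_{k\in S}(z-e(k/n))\in\ZZ[z]$. Then $L_S\oplus L_{S^c}$ is the ideal
$(f_{S^c},f_S)$, whose index is the absolute value of the resultant. Hence
$$\Delta(S)=\sum_{h\ne0}\#\{k\in S:k+h\notin S\}\,\log|1-e(h/n)|.$$
The cardinality equals $\frac12\sum_k|1_S(k+h)-1_S(k)|$ and depends only on
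$\ord h$. The product of $|1-e(h/n)|$ over all $h\neq0$ of a given order is $p$
if that order is a power of a prime $p$, and is $1$ otherwise. This gives the
first formula.

By Parseval's identity,
$\partial_u1_S=2\sum_j\kappa_S(j)^2\bigl(1-\cos(2\pi jh_u/n)\bigr)$. As $j$
runs over the elements of a fixed order divisible by $u$, the number $e(jh_u/n)$
runs uniformly over the primitive roots of unity of some order $p^b>1$. Their
mean is non-positive. Thus
$\partial_u1_S\ge2\sum_{j:\,u\mid\ord j}\kappa_S(j)^2$, and so
$$\Delta(S)\ge n\sum_j\kappa_S(j)^2\log\ord j.$$
Finally, $\sum_k|1_S-g_K|^2=n\sum_{j:\,\ord j\nmid m_K}\kappa_S(j)^2$, and all
orders in this sum exceed $K$.
\end{proof}

Given an alphabet $\cA$, write $B\xrightarrow{\eps,\eta}E$ if, for each $y$,
the vectors $x\in\cA^n$ with $|\hat x(k)-y_k|\le\eps$ on $B$ produce at most
$e^{\eta n}$ different restrictions $\hat x|_E$. The relations
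$B\xrightarrow{\eps,\eta}S$ and $S\xrightarrow{0,\eta'}E$ together imply
$B\xrightarrow{\eps,\eta+\eta'}E$.

\begin{lemma}\label{Lint}
Let $\cA=[R]$ and $\eta>0$. There is $M$ such that for all $n$ and
$B\subset\ZZ_n$ there is a rational periodic set $E$, with period at most $M$,
that satisfies $|B\setminus E|\le\eta n$ and $B\xrightarrow{0,\eta}E$.
\end{lemma}
\begin{proof}
Let $\delta>0$ be small. Apply Lemma \ref{LW} with $d=1$, $\alpha=1$, with
$\delta$ in place of $\eta$, and with $\eps<e^{-Cn}$. Writing $W=L_{S^c}$, we
get a rational set $S\supset B$ with $\Delta(S)\le Cn$ and
$B\xrightarrow{0,\delta}S$. Here $C$ depends only on $R$ and $\delta$.

Choose integers $2=K_0<K_1<\cdots$ with $9C/\log K_{i+1}\le\delta/K_i!$. Since
$\sum_u\Lambda(u)\partial_u1_S\le2C$, one of the first $\lceil2C/\delta\rceil$
intervals $(K_{2i},K_{2i+2}]$ contributes at most $\delta$ to this sum. For
this $i$ write $K,K',K''$ for $K_{2i},K_{2i+1},K_{2i+2}$. Averaging does not
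increase $\partial_u$, and $\partial_ug_{K'}=\partial_ug_{K''}=0$ for $u>K''$.
Also $\partial_ug=\int_0^1\partial_u1_{\{g>t\}}\,dt$ when $0\le g\le1$. Hence
for some $t\in[1/3,2/3]$ the rational sets $E=\{g_{K'}>t\}$ and
$F=\{g_{K''}>t\}$ satisfy
$$\sum_{u>K}\Lambda(u)(\partial_u1_E+\partial_u1_F)\le6\delta.$$
The set $E$ has period $m=m_{K'}\le K'!$, which is bounded in terms of $R$ and
$\delta$. By Lemma \ref{LDelta},
$$|E\triangle S|\le\delta n/K!,\qquad
|F\triangle S|\le\delta n/K'!\le\delta n/m.$$
In particular $|B\setminus E|\le\delta n$.

Put $Y=E\setminus F$, so that $|Y|\le2\delta n/K!\le\delta n$. Use
$\partial_u1_Y\le2|Y|/n$ for $u\le K$, and
$\partial_u1_Y\le\partial_u1_E+\partial_u1_F$ for $u>K$. This gives
$\Delta(Y)\le5\delta n$. So the vectors $P_Yx$, $x\in[R]^n$, lie in at most
$e^{5\delta n}$ cosets of $L_Y$. Two of them in the same coset differ by an
integer vector of norm at most $2R\sqrt n$, and a vector in $P_Y\RR^n$ is
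determined by a fixed set of $|Y|$ coordinates. Each coset therefore contains
at most
$$e^{4R^2\delta n}\Bigl(\sum_{b\in\ZZ}e^{-\delta b^2}\Bigr)^{|Y|}
\le e^{4R^2\delta n}\bigl(1+\sqrt{\pi/\delta}\bigr)^{\delta n}$$
of them.

Once $P_Sx$ and $P_Yx$ are known, $P_Ex$ lies in an affine space of dimension
at most $|F\setminus S|\le\delta n/m$, and is determined by that many of its
coordinates. Each coordinate depends on only $m$ entries of $x$, so at most
$(2R+1)^{\delta n}$ possibilities remain. For small $\delta$ the product of all
these counts is at most $e^{\eta n}$.
\end{proof}

\begin{lemma}\label{Lexact}
Lemma \ref{Lint} holds for every finite $\cA\subset\RR$, if $E$ is not required
to be rational.
\end{lemma}
\begin{proof}
Let $\alpha\in\RR^d$ list the elements of $\cA$. Encode $x\in\cA^n$ by the
indicators $x^{(i)}_j=1_{\{x_j=\alpha_i\}}$, so that
$\hat x(k)=\alpha\cdot\hat\bx(k)$.

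Put $\QQ_s=\QQ(e(1/s))$, and let $U_s$ be the complex span of
$\{w\in\QQ_s^d:\alpha\cdot w=0\}$. These spaces increase with divisibility, so
one of them, $U_{m_0}$, contains all the others. By Galois descent, $U_s$ is
the intersection of the conjugates of $U_{m_0}$ over $\QQ_s$. It is therefore
defined over $\QQ_s\cap\QQ_{m_0}=\QQ_g$, where $g=\gcd(s,m_0)$, and so
$U_s=U_g$. For each $g\mid m_0$ fix a $d\times d$ matrix $\Gamma_g$ over
$\ZZ[e(1/g)]$ with kernel $U_g$. Since $\sqrt n\,\hat\bx(k)\in\QQ_{\ord k}^d$,
the values of $\hat x(k)$ and $\Gamma_g\hat\bx(k)$ determine each other when
$g=\gcd(\ord k,m_0)$.

Choose $t$ with $m_02^{-t}\le\eta/2$, and let $m_1=\gcd(n,m_0^t)$. Call
$l\in\ZZ_{m_1}$ good if no prime $p\mid m_0$ has $p^t\mid\gcd(l,m_1)$. All but
a proportion $\eta/2$ of the residues are good. For good $l$ and
$k\equiv l\pmod{m_1}$, comparison of $p$-adic valuations gives
$$\gcd(\ord k,m_0)=\gcd(\ord l,m_0)=:g,$$
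where $\ord l$ is taken in $\ZZ_{m_1}$. Thus $e(1/g)=e(bl/m_1)$ for some
integer $b$, and the shift by $bn/m_1$ multiplies every Fourier coefficient in
the class $l$ by $e(1/g)$. Replace $e(1/g)$ by this shift in $\Gamma_g$, and
apply the result to $\bx$. We obtain $d$ vectors in $[R]^n$, where $R$ depends
only on $\cA$, whose transforms at each $k\equiv l$ are the coordinates of
$\Gamma_g\hat\bx(k)$.

For each good $l$ apply Lemma \ref{Lint} to $\{k\in B:k\equiv l\}$, with
$\eta/(2dm_0^t)$ in place of $\eta$, and call the resulting set $E_l$. Then
$E=\bigcup_{l\text{ good}}\{k\in E_l:k\equiv l\}$ has bounded period and
$|B\setminus E|\le\eta n$. Multiplying the counts for the at most $dm_1$
integer vectors gives $B\xrightarrow{0,\eta}E$.
\end{proof}

It remains to pass from approximate to exact values. Integrality is used to
separate small eigenvalues from zero ones in L\"uck's approximation theorem
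\cite{Lu}, extended to complex coefficients in \cite{JZ}, and the next lemma is
in the same spirit. Let $\hgt$ be the absolute logarithmic Weil height. We use
the following standard facts \cite[Chapter 1]{BG}.
\begin{itemize}
\item Sums, products and quotients of boundedly many numbers of bounded height
have bounded height.
\item Only finitely many numbers have bounded height and degree (Northcott).
\item If $\beta\ne0$ and $0<\tau<1$, then at most a proportion
$\hgt(\beta)/\log(1/\tau)$ of the conjugates of $\beta$ have modulus at most
$\tau$.
\item The sum of the heights of the roots of a non-zero integer polynomial is
at most the logarithm of its Mahler measure.
\end{itemize}

\begin{lemma}\label{LN}
Given $\alpha\in\RR^d$ and $H,\eta>0$, there is $\tau>0$ with the following
property. Suppose that $w\in\overline{\QQ}^d$ has coordinates of height at most
$H$ and that all its Galois conjugates $\sigma w$ lie in the unit ball. Then at
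most a proportion $\eta$ of them satisfy $0<|\alpha\cdot\sigma w|\le\tau$.
\end{lemma}
\begin{proof}
Suppose that $w_t$ is a counterexample for $\tau=1/t$, and call its offending
conjugates bad. Let $\sigma_1,\sigma_2,\dots$ be independent and uniform in the
Galois group of a Galois number field that contains the coordinates of $w_t$.
Let $s$ be the largest integer for which the probability that
$\sigma_1w_t,\dots,\sigma_sw_t$ are bad and linearly independent does not tend
to $0$. Then $1\le s\le d$. Pass to a subsequence on which this probability is
at least $c>0$.

By the maximality of $s$, two independently drawn $s$-tuples are both of this
kind and have the same span with probability at least $c^2-o(1)$. Hence there
is a subspace $U_t$ such that the random tuple is a basis of $U_t$ made of bad
conjugates with probability at least $c^2/2$. The law of the span of the tuple
is Galois invariant, so $U_t$ has at most $2/c^2$ conjugates. The ratios of its
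Pl\"ucker coordinates thus have bounded degree and bounded height. By
Northcott's theorem, $U_t=U$ along a further subsequence.

The $s\times s$ minors of the tuple have bounded height, and the law of the
tuple does not change when all $\sigma_i$ are multiplied on the left by one
independent uniform $\sigma$. By the third fact above, there is $\tau_0>0$,
independent of $t$, such that the tuple is linearly independent with all minors
of modulus at most $\tau_0$ with probability less than $c^2/2$. So $U$ has a
basis of bad conjugates of $w_t$ with a minor of modulus greater than $\tau_0$.
A limit of these bases is a basis of $U$ orthogonal to $\alpha$. This is a
contradiction, because $U$ contains a bad conjugate.
\end{proof}

\begin{lemma}\label{Lapprox}
Let $\cA\subset\RR$ be finite and $\eta>0$. There is $\eps>0$ such that for all
$n$ and $B\subset\ZZ_n$ there is a set $S$ with $|B\setminus S|\le\eta n$ and
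$B\xrightarrow{\eps,\eta}S$.
\end{lemma}
\begin{proof}
Encode $x$ by $\bx$ as in Lemma \ref{Lexact}. Take $C$ and $W$ from Lemma
\ref{LW} with $R=1$, and let $S=\{k:\Pi(k)\alpha=0\}$. For $k\in S$ the number
$\alpha\cdot\hat\bx(k)$ depends only on the coset $\bx+W$. Hence
$B\xrightarrow{\eps,\eta}S$.

If the columns of $A$ form a basis of $W$, then $\Pi=A(A^TA)^{-1}A^T$. By the
Cauchy--Binet formula and Jacobi's formula for minors of an inverse, every
minor of $\Pi$ becomes an integer on multiplication by $\det(A^TA)=(\det W)^2$.
Applied to the characteristic polynomial of the block $\Pi_{il}$, this shows
that $(\det W)^2\prod_k(z-\Pi_{il}(k))\in\ZZ[z]$. Its roots lie in the closed
unit disc, so \eqref{W} gives $\sum_k\hgt(\Pi_{il}(k))\le Cn$. Apart from at
most $\eta n/3$ values of $k$, all entries of $\Pi(k)$ therefore have height at
most $H=3d^2C/\eta$.

As $k$ runs over the elements of a given order, each row of $\Pi(k)$ runs
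uniformly over its Galois conjugates, and these lie in the unit ball. Lemma
\ref{LN}, applied to each row with $\eta/(3d)$, gives $\tau>0$ such that
$0<|\Pi(k)\alpha|\le\tau$ for at most $\eta n/3$ of the remaining $k$. Neither
$C$ nor $\tau$ depends on $\eps$. By \eqref{W}, at most
$Cn/\log(1+\tau^2/\eps^2)$ elements of $B$ have $|\Pi(k)\alpha|>\tau$. For
small $\eps$ this is at most $\eta n/3$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P}]
Choose $\delta\in(0,1)$ with $(e/\delta)^\delta\le e^{\eta/2}$. Lemmas
\ref{Lapprox} and \ref{Lexact}, used with $\delta\eta/4$, give $\eps$ and $M$
such that each $B$ has a periodic set $E(B)$, with period at most $M$, for
which
$$|B\setminus E(B)|\le\delta\eta n/2,\qquad B\xrightarrow{\eps,\eta/2}E(B).$$
For each $B$ with $|B|\le\delta n$, list the pairs $(E(B),\hat x|_{E(B)})$ that
come from vectors $x\in\cA^n$ with $|\hat x(k)-y_k|\le\eps$ on $B$. The list
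has at most $e^{\eta n}$ members.

Given $x$, let $B_x=\{k:|\hat x(k)-y_k|\le\eps\}$. Form $B$ by taking
$\lfloor\delta|B_x\cap O|\rfloor$ elements of $B_x$ from each residue class $O$
modulo $\gcd(n,M!)$. The pair $(E(B),\hat x|_{E(B)})$ is on the list. Since
$E(B)$ is a union of such classes,
$$\delta|B_x\setminus E(B)|\le|B\setminus E(B)|+M!\le\delta\eta n$$
for large $n$.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}
Let $\|\cdot\|_s$ denote the $L^s$ norm on a torus of total measure one. Since
$|\varphi|$ is not constant, $\|\varphi\|_s$ is continuous and strictly
increasing in $s$. By assumption $\|\varphi\|_\ell^\ell=\rho^{*\ell}\{0\}$. The
following is a cyclic version of an anti-concentration inequality of Hal\'asz
type, compare \cite{FJZ}.

\begin{lemma}\label{LH}
If $\emptyset\ne E\subset\ZZ_m$, then $q(m,E)\le\|\varphi\|_{m/|E|}^m$.
\end{lemma}
\begin{proof}
For an integer vector $x$, Galois conjugation shows that $\hat x|_E$ determines
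$\hat x$ on the smallest rational set containing $E$. So we may assume that $E$
is rational. Let $r=|E|$, and let $b_j$ be the class of $z^j$ in
$\ZZ[z]/(f_E)\cong\ZZ^r$. Prescribing $\hat x|_E$ is the same as prescribing
$\sum_jx_jb_j$. As $z$ is a unit in this ring, any $r$ cyclically consecutive
$b_j$ form a basis of $\ZZ^r$. Fourier inversion and H\"older's inequality give
$$q(m,E)\le\int_{[0,1]^r}\prod_j|\varphi(b_j\cdot t)|\,dt
\le\prod_{i\in\ZZ_m}\Bigl(\int\prod_{j=i}^{i+r-1}
|\varphi(b_j\cdot t)|^{m/r}dt\Bigr)^{1/m}=\|\varphi\|_{m/r}^m.$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Lemma \ref{LH} gives the inequality. If $\ell\in\cD$, equality follows from
$q(\ell,\{0\})\ge\rho^{*\ell}\{0\}$.

Conversely, assume equality. It is enough to find $m_0\in\cD$ and
$Z\subset\ZZ_{m_0}$ with
\begin{equation}\label{goal}
|Z|\ge m_0/\ell,\qquad q(m_0,Z)\ge\|\varphi\|_\ell^{m_0}.
\end{equation}
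Indeed, Lemma \ref{LH} then forces $|Z|=m_0/\ell$, so that $\ell\mid m_0$.

If $\cD$ is finite, \eqref{goal} follows from the definition of $J_\cD$. Let
$\cD$ be infinite. By Lemmas \ref{Lblock}(i) and \ref{LH}, there is a sequence
of integers $n\in\cD$, eventually divisible by each member of $\cD$, with
rational sets $E=E_n\subset\ZZ_n$ such that
$$|E|/n\to1/\ell,\qquad q:=q(n,E)=\|\varphi\|_\ell^ne^{o(n)}.$$
All limits below are along this sequence. Let $Q$ be the law $\rho^{\otimes n}$
conditioned on any event $\{\hat x|_E=z\}$ of probability $q$. A permutation
$j\mapsto uj+v$ of the coordinates, with $u$ a unit, maps $Q$ to another law of
this kind. Let $\overline Q$ be the average of these images. Then
$\EE_{\overline Q}\,x_ix_{i+j}=c_n(\ord j)$ for some function $c_n$. We will
show that these covariances vanish in the limit at orders greater than $\ell$,
and will take for $Z$ the zero set of the limiting spectral density.

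Take disjoint arcs $I_1,\dots,I_\ell$ in $\ZZ_n$ of length
$r=\min(|E|,\lfloor n/\ell\rfloor)$, and let $I_0$ be the set of the remaining
$o(n)$ indices. Let $F_i\ge0$ be a function of the coordinates in $I_i$, and
let $\Phi_i$ be the Fourier transform of the measure $F_i\rho^{\otimes I_i}$.
Fourier inversion as in Lemma \ref{LH}, followed by H\"older's inequality with
$\ell$ factors, gives
\begin{equation}\label{arcs}
\EE_Q\prod_{i=0}^\ell F_i\le e^{o(n)}\int F_0\,d\rho^{\otimes I_0}\,
\prod_{i=1}^\ell\frac{\|\Phi_i\|_\ell}{\|\varphi\|_\ell^r},
\end{equation}
uniformly in $Q$ and in the $F_i$. We use this twice.

First, let $\varphi_s(t)=\int e(tx)e^{sx}\rho(dx)$. The function
$s\mapsto\log\|\varphi_s\|_\ell$ is even by the symmetry of $\rho$, is $C^2$
because $\ell\ge2$, and grows at most linearly. So
$\|\varphi_s\|_\ell\le\|\varphi\|_\ell e^{Cs^2}$, and likewise
$\varphi_s(0)\le e^{Cs^2}$. By \eqref{arcs},
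$$\EE_Qe^{v\cdot x}\le e^{o(n)+C|v|^2},\qquad v\in\RR^n.$$
The vector $P_Ex$ is constant under $Q$, and taking $v=P_Ex/(2C)$ shows that
$|P_Ex|^2=o(n)$. For rational $Y$, take instead $v=(4C)^{-1/2}P_YG$ with $G$
standard normal, and average over $G$. Jensen's inequality gives
$\EE_Q|P_Yx|^2\le4C|Y|+o(n)$. Hence, uniformly over rational $E'$,
\begin{equation}\label{energy}
\EE_{\overline Q}|P_{E'}x|^2\le4C|E'\setminus E|+o(n).
\end{equation}

Second, fix $d\in\cD$ with $d>\ell$, and put $j=n/d$. The arc $I_1$ contains
$b=\min(j,r-j)$ disjoint pairs $\{i,i+j\}$, and $b/n$ has a positive limit. For
small real $s$ let $F_1$ be the product of $1+sx_ix_{i+j}$ over these pairs,
and let the other $F_i$ equal $1$. The transform belonging to one pair is
$\varphi(t)\varphi(t')-s\varphi'(t)\varphi'(t')/(4\pi^2)$. Its $L^\ell$ norm is
$\|\varphi\|_\ell^2(1+O(s^2))$, because
$\int_0^1|\varphi|^{\ell-2}\varphi\varphi'=0$. So \eqref{arcs} gives
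$\EE_{\overline Q}F_1\le e^{o(n)+O(bs^2)}$, and Jensen's inequality gives
$s\,c_n(d)\le o(1)+O(s^2)$. Since $s$ may have either sign,
\begin{equation}\label{cov}
c_n(d)\to0\qquad\text{for all }d\in\cD\text{ with }d>\ell.
\end{equation}

Let $m_0=\lcm(\cD\cap[1,\ell])$. Under $\overline Q$ the $n/m_0$ blocks
$(x_{i+tn/m_0})_{t\in\ZZ_{m_0}}$ have a common law. After passing to a
subsequence, this law converges to some $\pi$. Put
$$f(l)=\EE_\pi|\hat x(l)|^2,\qquad Z=\{l\in\ZZ_{m_0}:f(l)=0\}.$$
The density of $\overline Q$ with respect to $\rho^{\otimes n}$ is at most
$1/q$. By superadditivity over the blocks, the relative entropy of $\pi$ with
respect to $\rho^{\otimes m_0}$ is at most $-m_0\log\|\varphi\|_\ell$. As $\pi$
is carried by $\{\hat x|_Z=0\}$, the second inequality in \eqref{goal} follows.

For the first, fix $0<\eta<1/\ell$ and apply Lemma \ref{Lint} with $B=E$. We
obtain rational sets $E'$, with periods bounded in terms of $\eta$ and $\rho$,
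such that $|E\setminus E'|\le\eta n$ and $q(n,E')\ge e^{-\eta n}q$. By Lemma
\ref{LH}, $\limsup|E'|/n\le1/\ell+\eta'$, where $\eta'\to0$ as $\eta\to0$. Thus
$\limsup|E'\setminus E|/n\le\eta+\eta'$. The kernel $\kappa_{E'}$ is supported
by a subgroup of bounded order. So \eqref{cov} gives
$$\frac1n\EE_{\overline Q}|P_{E'}x|^2=\sum_j\kappa_{E'}(j)c_n(\ord j)
=\frac1n\sum_{k\in E'}f(k\bmod m_0)+o(1).$$
Choose $f_0>0$, independent of $\eta$, with $f\ge f_0$ outside $Z$. By
\eqref{energy},
$$\frac1\ell-\eta\le\liminf\frac{|E'|}n
\le\frac{|Z|}{m_0}+\frac{4C(\eta+\eta')}{f_0}.$$
Letting $\eta\to0$ completes the proof of \eqref{goal}.
\end{proof}

\end{document}
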